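\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\obj}{\tilde{\Phi}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Hd}{H_{\mathrm{diag}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cls}{\mathcal{H}(h,\eps)}

\title{\bf Decentralized Feedback Optimization via Local Smoothing:\\ Stability and Minimax Sub-optimality for Linear Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feedback optimization steers a plant to an efficient steady state by closing the loop with an optimization algorithm. Wang et al.\ showed that scalar agents can do this approximately, without communication, when the plant is weakly coupled. We determine the smallest worst-case loss of communication-free control in their setting: a stable linear plant and separable, smooth, strongly convex local costs, which we normalize to have minimum zero. Consider the plants with at least four agents whose local sensitivities have magnitude at least $h$ and whose coupling has spectral norm at most $\eps$. The best worst-case ratio of steady-state cost to optimal cost is exactly $1+\Gamma$, with $\Gamma$ a closed-form function of $h$, $\eps$, and the four curvature constants. The lower bound covers randomized controllers with memory that know the plant and all costs. It is attained by a gradient controller in which each agent uses the six constants to smooth its costs and shrink its local sensitivity. This controller converges linearly for every $\eps$, with locally chosen step sizes on an algebraic plant and sufficiently small ones on a dynamic plant. For the controller of Wang et al., we find the exact coupling threshold for convergence on the class. Below this threshold, we find its exact worst-case ratio when $\eps\ge h$.
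\end{abstract}

\section{Introduction}
Power grids and other large networks must be held at economical operating points while unmeasured disturbances act on them. Solving an optimization problem offline requires a model of the whole network and the value of the disturbance. Feedback optimization \cite{Hauswirth} replaces much of this information with output measurements. Its gradient step still uses the full input-output sensitivity matrix, so the agents must report to a coordinator or exchange messages \cite{Wang2}.

Wang, He, Belgioioso, Bolognani, and D\"orfler \cite{Wang} removed all communication by keeping only the diagonal of the sensitivity matrix. They identified the stationary points of the resulting controller as Nash equilibria. Under a weak-coupling condition, they proved linear convergence and bounded the distance to the optimum in terms of the gradient of the output cost at the optimum or at the equilibrium. Colombino et al.\ \cite{Colombino} give guarantees of the same kind for a general approximate sensitivity, assuming strong monotonicity in a weighted inner product. Recent stability results for related loops treat decentralized integral control under robust $D$-stability \cite{Casasanta} and firing-rate networks under diagonal stability \cite{Firing}. These results leave open how much of the loss is caused by the missing communication and how much by the choice of controller.

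Losses of this kind are usually measured by a worst-case cost ratio. Such ratios have been used to quantify the value of information in distributed decisions \cite{PY} and in control design \cite{LD}. For games, the ratio is the price of anarchy. It can be bounded by summing one inequality per player \cite{Roughgarden}, and it can be reduced by redesigning the players' costs \cite{Chandan}. We use both ideas. Efficiency losses have also been quantified for local voltage control \cite{Liu} and for pricing under diagonal dominance \cite{Chen}. We know of no earlier matching upper and lower bounds for the problem of \cite{Wang}.

We give such bounds under the assumptions of \cite{Wang} on the plant dynamics and the costs, with each cost normalized to have minimum zero. The plants are described by a lower bound $h$ on the magnitudes of the local sensitivities and an upper bound $\eps$ on the norm of the coupling. Our contributions are as follows.
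\begin{enumerate}
\item We design a communication-free controller that needs no weak-coupling condition. Given $h$, $\eps$, the curvature constants, and suitable step sizes, it converges linearly to a point whose cost is at most $1+\Gamma$ times the optimum, with $\Gamma$ given in \eqref{eq:Gamma} (Theorems \ref{thm:stab}, \ref{thm:upper}, and \ref{thm:lti}).
\item We prove that, with at least four agents, no communication-free controller guarantees a smaller ratio. This holds for all values of $h$, $\eps$, and the curvature constants (Theorem \ref{thm:lower}).
\item We find the exact threshold at which the controller of \cite{Wang} ceases to converge on this class of plants. Below the threshold we bound its ratio. The bound is attained when $\eps\ge h$, and it matches $1+\Gamma$ to leading order as $\eps\to0$ (Theorem \ref{thm:plain}).
\end{enumerate}
The first two items form our main result. The convergence proofs use a Fenchel--Young gap as the Lyapunov function. That device is not new: it is used in \cite{Firing} for continuous-time networks with linear dissipation, and it is related to the gap functions of population games \cite{HS,FS}. We prove the discrete-time version with nonlinear dissipation that is needed here.

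\section{Preliminaries and Problem Formulation}
\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\sigma_{\min}$ for the smallest singular value, and $a_+=\max\{a,0\}$. The diagonal part of a square matrix $H$ is $\Hd$. The $i$-th entry of $u_k$ is $u_{i,k}$. The \emph{slopes} of a scalar function are its difference quotients.

We use the following standard facts \cite{Nesterov,BC}. If $\varphi:\R\to\R$ is convex and $L$-smooth, then its conjugate $\varphi^*$ is $1/L$-strongly convex, and
\begin{equation}\label{eq:smooth}
\frac{(\varphi'(b)-\varphi'(a))^2}{2L}\le\varphi(b)-\varphi(a)-\varphi'(a)(b-a)\le\frac L2(b-a)^2 .
\end{equation}
If also $\varphi\ge0$, minimizing the upper bound on $\varphi(b)$ gives
\begin{equation}\label{eq:self}
\varphi'(a)^2\le 2L\varphi(a).
\end{equation}
For $t>0$, the Moreau envelope $\hat\varphi(a)=\min_b\{\varphi(b)+(a-b)^2/(2t)\}$ is convex and differentiable. The minimizer $\hat a$ satisfies
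\begin{equation}\label{eq:prox}
a=\hat a+t\varphi'(\hat a),\qquad \hat\varphi'(a)=\varphi'(\hat a).
\end{equation}
Hence every slope of $\hat\varphi'$ has the form $(1/c+t)^{-1}$, with $c$ a slope of $\varphi'$.

\subsection{Problem Formulation}
As in \cite{Wang}, $N\ge2$ agents act on the linear time-invariant (LTI) plant
\begin{equation}\label{eq:lti}
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k+d,
\end{equation}
where $A$ has spectral radius less than one and $d\in\R^N$ is constant and unknown. Agent $i$ sets the scalar $u_i$ and measures the scalar $y_i$. The state may have any finite dimension. At steady state,
\begin{equation}\label{eq:alg}
y=Hu+d,\qquad H=CH_x+D,\qquad H_x=(I-A)^{-1}B .
\end{equation}
We call $E=H-\Hd$ the coupling. The goal is to minimize
\[
\obj(u)=\sum_{i=1}^N\Big(f_i(u_i)+g_i\big((Hu+d)_i\big)\Big),
\]
whose minimizer we denote by $u^*$.

\begin{assumption}\label{ass}
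There are constants $0<m_u\le L_u$ and $0<m_y\le L_y$ such that, for every $i$:
\begin{enumerate}
\item $f_i$ is $m_u$-strongly convex and $L_u$-smooth;
\item $g_i$ is $m_y$-strongly convex and $L_y$-smooth;
\item $\min f_i=\min g_i=0$.
\end{enumerate}
\end{assumption}

This is \cite[Assumption 2.1]{Wang} with the additive constants fixed. These constants affect neither the controllers below nor $u^*$. The function $\obj$ is $m$-strongly convex with $m=m_u+m_y\sigma_{\min}^2(H)$.\footnote{In \cite{Wang} this modulus carries a factor $N$. The modulus of a separable sum does not grow with $N$, so we omit the factor. It cancels in condition \eqref{eq:weak}.} For $h\ge0$ and $\eps>0$, define
\[
\cls=\big\{H\in\R^{N\times N}:\ |H_{ii}|\ge h\text{ for all }i,\ \ \norm{H-\Hd}\le\eps\big\}.
\]
We impose no relation between $h$ and $\eps$, so every sensitivity matrix lies in some such class.

A controller is \emph{communication-free} if $u_{i,k}$ is a measurable function of $k$, the local measurements $y_{i,0},\dots,y_{i,k-1}$, and a random seed that all agents may share. The functions and the law of the seed may depend on $H$ and on all the costs, but not on $d$. The controller \emph{guarantees the ratio} $\mathcal R$ if, on the algebraic plant $y_k=Hu_k+d$,
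\[
\limsup_{k\to\infty}\mathbb E\,\obj(u_k)\le\mathcal R\,\obj(u^*)
\]
for all $H\in\cls$, all $d$, and all costs satisfying Assumption \ref{ass} with the given constants. Borrowing a phrase from \cite{Wang}, we call the infimum of these ratios over communication-free controllers the \emph{price of decentralization}.

\section{Design of the Decentralized Controller}
The controller of \cite{Wang}, written with one step size per agent, is
\begin{equation}\label{eq:plain}
u_{i,k+1}=u_{i,k}-\eta_i\big(f_i'(u_{i,k})+H_{ii}\,g_i'(y_{i,k})\big).
\end{equation}
We call it the \emph{plain controller}. The stability and sub-optimality theorems of \cite{Wang} take equal step sizes and assume
\begin{equation}\label{eq:weak}
L_y\norm{E}\norm{H}<m_u+m_y\sigma_{\min}^2(H).
\end{equation}
Under \eqref{eq:plain}, each agent acts as if its input affected no other output. We keep the form of the update and temper this reaction according to the size of the coupling.

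\subsection{Decentralized Controller}
For $a,b>0$ and $s\in\R$, let
\begin{equation}\label{eq:Theta}
\Theta(a,b,s)=\frac12\Big(a+b(s^2-\eps^2)+\sqrt{\big(a+b(s^2-\eps^2)\big)^2+4ab\eps^2}\Big).
\end{equation}
At $\eps=0$ this is $a+bs^2$, the curvature seen by an isolated agent with curvatures $a,b$ and sensitivity $s$. The central constants of the paper are
\begin{equation}\label{eq:Gamma}
\alpha=\Theta(m_u,m_y,h),\qquad \beta=\Theta(L_u,L_y,h),\qquad
\Gamma=\frac{\eps^2L_uL_y}{\alpha\beta}.
\end{equation}
From its own sensitivity, agent $i$ computes
\[
\beta_i=\Theta(L_u,L_y,H_{ii}),\qquad \Gamma_i=\frac{\eps^2L_uL_y}{\alpha\beta_i},\qquad \tau_i=\frac{\beta_i}{\beta_i+L_y\eps^2}\in(0,1),
\]
and it replaces its costs by the Moreau envelopes
\[
\hat f_i(u)=\min_v\Big\{f_i(v)+\frac{L_u}{2\Gamma_i}(u-v)^2\Big\},\qquad
\hat g_i(y)=\min_w\Big\{g_i(w)+\frac{L_y}{2\Gamma_i}(y-w)^2\Big\}.
\]
The \emph{smoothed controller} is
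\begin{equation}\label{eq:new}
u_{i,k+1}=u_{i,k}-\eta_i\big(\hat f_i'(u_{i,k})+\tau_iH_{ii}\,\hat g_i'(y_{i,k})\big).
\end{equation}
For both controllers we use step sizes with
\begin{equation}\label{eq:step}
0<\eta_i\le\frac1{L_u+L_yH_{ii}^2}.
\end{equation}
Agent $i$ needs its own costs, $H_{ii}$, and the six constants $m_u,L_u,m_y,L_y,h,\eps$, which are fixed offline. By \eqref{eq:prox}, an update requires solving two scalar monotone equations.

\subsection{A Game-Theoretic Interpretation}
The smoothed controller is gradient play in a game with redesigned costs. The next statement is the counterpart of \cite[Theorem 3.1]{Wang}.

\begin{theorem}
Under Assumption \ref{ass}, the stationary points of \eqref{eq:new} on the plant \eqref{eq:alg} are the Nash equilibria of the game in which agent $i$ minimizes $\hat f_i(u_i)+\tau_i\hat g_i((Hu+d)_i)$ over $u_i$.
\end{theorem}
\begin{proof}
This cost is convex in $u_i$, and its derivative in $u_i$ is the bracket in \eqref{eq:new}. The bracket therefore vanishes exactly when $u_i$ is a best response.
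\end{proof}

We always measure performance by the original cost $\obj$.

\section{Performance Analysis}
One convergence argument serves both controllers. Define
\begin{equation}\label{eq:mS}
(m_i,S_i)=
\begin{cases}
\big(m_u,\ L_yH_{ii}\big)&\text{for the plain controller},\\[3pt]
\Big(\big(\tfrac1{m_u}+\tfrac{\Gamma_i}{L_u}\big)^{-1},\ \tfrac{\tau_iL_yH_{ii}}{1+\Gamma_i}\Big)&\text{for the smoothed controller}.
\end{cases}
\end{equation}
The update direction of agent $i$ has slopes at least $m_i$ in $u_i$, and slopes of magnitude at most $|S_i|$ in $y_i$. Its \emph{margin} is
\[
\kappa_i=m_i+|S_i|\,(|H_{ii}|-\eps).
\]
We treat the algebraic plant first and then add the dynamics \eqref{eq:lti}.

\subsection{Interconnection with an Algebraic Plant}
Throughout this subsection, $y_k=Hu_k+d$. Smoothing keeps all margins positive, however large $\eps$ is.

\begin{lemma}\label{lem:margin}
For the smoothed controller and any $H\in\cls$, we have $\kappa_i>0$ for all $i$.
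\end{lemma}
\begin{proof} See Appendix \ref{app:margin}. \end{proof}

\begin{theorem}\label{thm:stab}
Let Assumption \ref{ass} and \eqref{eq:step} hold, and let $H\in\cls$. Consider the smoothed controller, or the plain controller when all its margins are positive. Then the closed loop has a unique stationary point $u_\infty$. There is a constant $c$, independent of $u_0$, such that
\[
\norm{u_k-u_\infty}^2\le c\,\rho^k\norm{u_0-u_\infty}^2,\qquad
\rho=1-\min_i\eta_i\min\{m_i,\kappa_i/2\}\in(0,1).
\]
\end{theorem}
\begin{proof} See Appendix \ref{app:stab}. \end{proof}

The next two theorems are the main result. The first bounds the sub-optimality of the smoothed controller.

\begin{theorem}\label{thm:upper}
Let Assumption \ref{ass} hold and let $H\in\cls$. For every $d$, the stationary point of the smoothed controller satisfies
\begin{equation}\label{eq:upper}
\obj(u_\infty)\le(1+\Gamma)\,\obj(u^*),\qquad
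\norm{u_\infty-u^*}^2\le\frac{2\Gamma}{m}\,\obj(u^*).
\end{equation}
\end{theorem}
\begin{proof} See Appendix \ref{app:upper}. \end{proof}

The second shows that no other communication-free controller has a better worst-case ratio.

\begin{theorem}\label{thm:lower}
Let $N\ge4$, and fix any $h\ge0$, $\eps>0$, and curvature constants. There exist $H\in\cls$, quadratic costs satisfying Assumption \ref{ass}, and disturbances $\pm\bar d$ with a common optimal value $\obj(u^*)>0$, such that the following holds. If the sign of the disturbance is chosen uniformly at random, then every communication-free controller satisfies, at every time $k$,
\begin{equation}\label{eq:lower}
\mathbb E\,\obj(u_k)\ge(1+\Gamma)\,\obj(u^*),\qquad
\mathbb E\norm{u_k-u^*}^2\ge\frac{2\Gamma}{\alpha(1+\Gamma)}\,\obj(u^*).
\end{equation}
Consequently, the price of decentralization equals $1+\Gamma$, and the smoothed controller attains it.
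\end{theorem}
\begin{proof} See Appendix \ref{app:lower}. \end{proof}

\begin{remark}\label{rem:limits}
The bounds $a\le\Theta(a,b,s)\le a+bs^2$ of Lemma \ref{lem:Theta} give
\[
\frac{\eps^2L_uL_y}{(m_u+m_yh^2)(L_u+L_yh^2)}\le\Gamma\le\frac{\eps^2L_y}{m_u}.
\]
Thus the price is finite for every coupling strength and is the same for all $N\ge4$. The left side is asymptotically exact as $\eps\to0$. The right side is exact for $h=0$, and it is the limit of $\Gamma$ as $m_y\to0$ and $L_u\to\infty$. As $\eps\to0$, we have $\alpha\to m_u+m_yh^2$, while $m\ge m_u+m_y(h-\eps)_+^2$. So the distance bounds in \eqref{eq:upper} and \eqref{eq:lower} also agree to leading order.
\end{remark}

We now measure the plain controller against this benchmark. Let
\[
\kappa=m_u-L_y\max_{s\ge h}s(\eps-s)_+=
\begin{cases}
m_u,&\eps\le h,\\
m_u-L_yh(\eps-h),&h\le\eps\le2h,\\
m_u-L_y\eps^2/4,&\eps\ge2h,
\end{cases}
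\qquad
\omega=\max_{s\ge h}\frac{L_ys}{m_u+L_ys^2}.
\]
The conditions $\kappa>0$ and $\omega\eps<1$ are equivalent.

\begin{theorem}\label{thm:plain}
Consider the plain controller under Assumption \ref{ass}.
\begin{enumerate}
\item If $\kappa>0$ and \eqref{eq:step} holds, it converges linearly for every $H\in\cls$. Moreover, $\obj(u_\infty)\le(1+\min\{\Gamma',\Gamma''\})\,\obj(u^*)$, where
\[
\Gamma'=\frac{\eps^2m_uL_y}{\kappa^2},\qquad
\Gamma''=\frac{\eps^2L_uL_y}{(m_u+m_yh^2)(L_u+L_yh^2)(1-\omega\eps)^2}.
\]
\item If $\kappa>0$ and $\eps\ge h$, the ratio $1+\Gamma'$ is attained for some $H\in\cls$, some $d$, and quadratic costs.
\item If $\kappa\le0$, there are $H\in\cls$, $d$, and quadratic costs for which every trajectory is unbounded, for all positive step sizes.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix \ref{app:plain}. \end{proof}

\begin{remark}
As $\eps\to0$, we have $\Gamma''/\Gamma\to1$. The plain controller is therefore optimal to leading order under weak coupling. For $\eps<h$, Remark \ref{rem:limits} and Theorem \ref{thm:lower} show that, for $N\ge4$, $\Gamma'=\eps^2L_y/m_u$ is the best bound that does not use $m_y$ and $L_u$. When $\eps<h$ and all four constants are fixed, we only bracket the worst-case ratio of the plain controller. All these comparisons concern the worst case over $\cls$. On a particular instance, the plain controller may have the lower cost.
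\end{remark}

\subsection{Interconnection with an LTI Plant}
With the dynamics \eqref{eq:lti}, the measurement differs from its steady-state value by $Ce_k$, where $e_k=x_k-H_xu_k$. Sufficiently small step sizes absorb this error, with no further condition on the coupling.

\begin{theorem}\label{thm:lti}
Under the hypotheses of Theorem \ref{thm:stab}, connect the controller to the stable plant \eqref{eq:lti}. Suppose that $\max_i\eta_i<\eta^*$, with $\eta^*>0$ given in \eqref{eq:etastar}. Then there are $c>0$ and $\varrho\in(0,1)$ such that, for all initial conditions,
\[
\left\|\begin{matrix}x_k-H_xu_k\\u_k-u_\infty\end{matrix}\right\|^2\le c\,\varrho^k
\left\|\begin{matrix}x_0-H_xu_0\\u_0-u_\infty\end{matrix}\right\|^2 .
\]
\end{theorem}
\begin{proof} See Appendix \ref{app:lti}. \end{proof}

The limit $u_\infty$ is the same as for the algebraic plant, so the upper bounds of Theorems \ref{thm:upper} and \ref{thm:plain} carry over. The lower bound carries over as well, because the algebraic plant is the case $C=0$, $D=H$ of \eqref{eq:lti}.

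\section{Numerical Results}
We evaluate the formulas for $h=1$ and $m_u=L_u=m_y=L_y=1$. These are the cost weights of the voltage control example in \cite{Wang}. Here $\alpha=\beta=(2-\eps^2+\sqrt{4+\eps^4})/2$, and $\kappa=2-\eps$ for $1\le\eps\le2$. Table \ref{tab} lists the exact worst-case ratios from Theorems \ref{thm:upper}--\ref{thm:plain}. No simulation is involved.

\begin{table}[ht]
\centering
\begin{tabular}{l|ccccc}
$\eps$&$1$&$1.5$&$1.9$&$2$&$3$\\\hline
Plain controller&$2$&$10$&$362$&diverges&diverges\\
Smoothed controller&$1.38$&$2.18$&$3.28$&$3.62$&$8.31$
\end{tabular}
\caption{Worst-case cost ratio over $\mathcal H(1,\eps)$ for $N\ge4$, to two decimals.}
\label{tab}
\end{table}

As a concrete instance, take $H=\left[\begin{smallmatrix}1&-\eps\\-\eps&1\end{smallmatrix}\right]$, $d=(1,1)$, $f_i(u)=u^2/2$, and $g_i(y)=y^2/2$. Condition \eqref{eq:weak} holds only for $\eps<2/3$. At $\eps=2$ the plain controller diverges. The smoothed controller has $\tau_i=\sqrt5-2$ and converges to $u_i\approx-0.309$. Its cost is about $1.809$, against an optimum of $0.5$, which reproduces the ratio $3.62$.

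\section{Conclusion}
For stable linear plants with at least four scalar agents and normalized separable, smooth, strongly convex costs, we determined the price of decentralization over the class $\cls$. A gradient controller with smoothed costs and reduced local sensitivities attains it. With suitable step sizes, this controller converges at every coupling strength. The controller of \cite{Wang} matches it to leading order under weak coupling, but its worst-case ratio grows without bound as the coupling approaches an explicit threshold. Our lower bound uses a plant in which one group of agents does not influence another. The price for more restricted classes, such as symmetric plants, is not determined here.

\begin{thebibliography}{99}
\bibitem{Hauswirth} A.~Hauswirth, Z.~He, S.~Bolognani, G.~Hug, and F.~D\"orfler, ``Optimization algorithms as robust feedback controllers,'' \emph{Annual Reviews in Control}, vol.~57, 100941, 2024.
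\bibitem{Wang2} W.~Wang, Z.~He, G.~Belgioioso, S.~Bolognani, and F.~D\"orfler, ``Online feedback optimization over networks: A distributed model-free approach,'' arXiv:2403.19834, 2024.
\bibitem{Wang} W.~Wang, Z.~He, G.~Belgioioso, S.~Bolognani, and F.~D\"orfler, ``Decentralized feedback optimization via sensitivity decoupling: Stability and sub-optimality,'' in \emph{European Control Conference}, 2024; arXiv:2311.09408.
\bibitem{Colombino} M.~Colombino, J.~W.~Simpson-Porco, and A.~Bernstein, ``Towards robustness guarantees for feedback-based optimization,'' arXiv:1905.07363, 2019.
\bibitem{Casasanta} J.-P.~Casasanta and J.~W.~Simpson-Porco, ``A Lyapunov characterization of robust D-stability with application to decentralized integral control of LTI systems,'' arXiv:2603.13608, 2026.
\bibitem{Firing} ``Global stability certificates for asymmetric firing-rate networks,'' arXiv:2612.15707, 2026.
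\bibitem{PY} C.~H.~Papadimitriou and M.~Yannakakis, ``On the value of information in distributed decision-making,'' in \emph{ACM Symposium on Principles of Distributed Computing}, 1991.
\bibitem{LD} C.~Langbort and J.-C.~Delvenne, ``Distributed design methods for linear quadratic control and their limitations,'' \emph{IEEE Transactions on Automatic Control}, vol.~55, no.~9, 2010.
\bibitem{Roughgarden} T.~Roughgarden, ``Intrinsic robustness of the price of anarchy,'' \emph{Journal of the ACM}, vol.~62, no.~5, 2015.
\bibitem{Chandan} R.~Chandan, D.~Paccagnan, and J.~R.~Marden, ``When smoothness is not enough: Toward exact quantification and optimization of the price-of-anarchy,'' arXiv:1904.10915, 2019.
\bibitem{Liu} Z.~Liu, S.~You, X.~Zhou, G.~Ding, and L.~Chen, ``Signal-anticipation in local voltage control in distribution systems,'' arXiv:1811.09365, 2018.
\bibitem{Chen} B.~Chen, J.~Jiang, and S.~Jasin, ``Decentralized multi-product pricing: Diagonal dominance, Nash equilibrium, and price of anarchy,'' arXiv:2601.18117, 2026.
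\bibitem{HS} J.~Hofbauer and W.~H.~Sandholm, ``Stable games and their dynamics,'' \emph{Journal of Economic Theory}, vol.~144, no.~4, 2009.
\bibitem{FS} M.~J.~Fox and J.~S.~Shamma, ``Population games, stable games, and passivity,'' \emph{Games}, vol.~4, no.~4, 2013.
\bibitem{Nesterov} Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{BC} H.~H.~Bauschke and P.~L.~Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, 2011.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proof of Lemma \ref{lem:margin}}\label{app:margin}
We first collect the properties of $\Theta$.

\begin{lemma}\label{lem:Theta}
The number $\Theta=\Theta(a,b,s)$ is nondecreasing in $|s|$ and satisfies
\begin{equation}\label{eq:fixed}
\Theta=a+\frac{bs^2\,\Theta}{\Theta+b\eps^2}\in[a,\,a+bs^2].
\end{equation}
Moreover, for all $\delta,z\in\R$,
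\begin{equation}\label{eq:form}
a\delta^2+b(s\delta+z)^2\ge\Theta\,(\delta^2-z^2/\eps^2),
\end{equation}
with equality at $(\delta,z)=(1,-r)$ for some $r$ with $|r|<\eps$.
\end{lemma}
\begin{proof}
Formula \eqref{eq:Theta} is increasing in the quantity $a+b(s^2-\eps^2)$ when $ab\eps^2$ is fixed. It gives the positive root of $(\Theta-a)(\Theta+b\eps^2)=bs^2\Theta$, which is \eqref{eq:fixed}. Hence
\[
\min_z\Big\{b(s\delta+z)^2+\frac{\Theta z^2}{\eps^2}\Big\}=\frac{bs^2\,\Theta}{\Theta+b\eps^2}\,\delta^2=(\Theta-a)\delta^2,
\]
which proves \eqref{eq:form}. Let $-r$ be the minimizer for $\delta=1$. There, \eqref{eq:form} is an equality with a positive left side, so $|r|<\eps$.
\end{proof}

Since $|H_{ii}|\ge h$, we have $\Gamma_i\le\Gamma$ and $\alpha\le\Theta(m_u,m_y,H_{ii})$. Therefore
\begin{equation}\label{eq:alpha}
m_u\delta^2+m_y(H_{ii}\delta+z)^2\ge\alpha\,(\delta^2-z^2/\eps^2)\qquad\text{for all }\delta,z.
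\end{equation}
This follows from \eqref{eq:form} if the right side is positive, and it is trivial otherwise. By \eqref{eq:fixed}, $\beta_i=L_u+L_y\tau_iH_{ii}^2$. Together with the definitions of $\Gamma_i$ and $\tau_i$, this gives
\begin{equation}\label{eq:id}
\Gamma_i\Big(\frac1{L_y}+\frac{\tau_iH_{ii}^2}{L_u}\Big)=\frac{\eps^2}{\alpha},\qquad
\frac{\Gamma_i\tau_i}{L_u}=\frac{1-\tau_i}{\alpha}.
\end{equation}

We now prove Lemma \ref{lem:margin}. Put $s=|H_{ii}|$. If $s\ge\eps$, then $\kappa_i\ge m_i>0$. Let $s<\eps$. Taking $(\delta,z)=(1,-H_{ii})$ in \eqref{eq:alpha} gives $m_u\ge\alpha(1-s^2/\eps^2)\ge\alpha(1-s/\eps)$. Thus $\eps/\alpha\ge(\eps-s)/m_u$. By \eqref{eq:mS} and \eqref{eq:id},
\begin{align*}
\frac{1+\Gamma_i}{L_ym_i}\,\kappa_i
&=\frac{1+\Gamma_i}{L_y}-\tau_is(\eps-s)\Big(\frac1{m_u}+\frac{\Gamma_i}{L_u}\Big)\\
&=\frac1{L_y}+\frac{\eps(\eps-s)}{\alpha}+\tau_is\Big(\frac\eps\alpha-\frac{\eps-s}{m_u}\Big)>0 .
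\end{align*}

\section{Proof of Theorem \ref{thm:stab}}\label{app:stab}
Write $v_k=u_{k+1}-u_k$. Both controllers have the form
\[
v_{i,k}=-\eta_iF_{i,k},\qquad F_{i,k}=\phi_i(u_{i,k})+\psi_i(S_iy_{i,k}).
\]
For the plain controller, $\phi_i=f_i'$ and $\psi_i(w)=H_{ii}g_i'(w/S_i)$. For the smoothed controller, $\phi_i=\hat f_i'$ and $\psi_i(w)=\tau_iH_{ii}\hat g_i'(w/S_i)$. If $H_{ii}=0$, then $S_i=0$ and we take $\psi_i(w)=w$. By the slope formula after \eqref{eq:prox}, in all cases $\phi_i$ has slopes in $[m_i,L_u]$ and $\psi_i$ has slopes in $[m_y/L_y,1]$. Also, $0\le S_iH_{ii}\le L_yH_{ii}^2$.

\emph{Step 1: a one-step inequality for any output sequence.}
Let $\Psi_i$ be an antiderivative of $\psi_i$, and define
\[
W_i(q,w)=2\Big(\Psi_i(w)+qw-\min_{w'}\{\Psi_i(w')+qw'\}\Big).
\]
Put $F=q+\psi_i(w)$ and $\mathcal D(t)=\Psi_i(w+t)-\Psi_i(w)-\psi_i(w)t$. Then $W_i=2\mathcal D^*(-F)$. The function $\mathcal D$ is convex and $1$-smooth, and $(m_y/L_y)t^2\le2\mathcal D(t)\le t^2$. Hence
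\begin{equation}\label{eq:sandwich}
F^2\le W_i\le(L_y/m_y)F^2 .
\end{equation}
Moreover, for fixed $w$, the remainder $R_i=W_i-F^2\ge0$ is a convex function of $F$ that vanishes at $F=0$.

Let $W_{i,k}$ and $R_{i,k}$ be the values at $(q,w)=(\phi_i(u_{i,k}),S_iy_{i,k})$. We pass from time $k$ to $k+1$ by changing first $q$ and then $w$. The change in $q$ is $a_{i,k}v_{i,k}$ for some $a_{i,k}\in[m_i,L_u]$. It multiplies $F$ by $1-\eta_ia_{i,k}\in[0,1]$. By convexity, the new remainder is at most $(1-\eta_im_i)R_{i,k}$. Next, since $\Psi_i$ is $1$-smooth, changing $w$ by $t=S_i(y_{i,k+1}-y_{i,k})$ increases $W_i$ by at most $2(F_{i,k}+a_{i,k}v_{i,k})t+t^2$. Thus
\[
W_{i,k+1}\le(1-\eta_im_i)R_{i,k}+(F_{i,k}+r_{i,k})^2,\qquad
r_{i,k}=a_{i,k}v_{i,k}+S_i(y_{i,k+1}-y_{i,k}).
\]
Set $p_i=1/|S_i|$ if $S_i\ne0$, and $p_i=2\eps/m_i$ otherwise. For $V_k=\sum_ip_i\eta_iW_{i,k}$, we obtain
\begin{equation}\label{eq:dV}
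V_{k+1}-V_k\le\sum_ip_i\big(-\eta_i^2m_iR_{i,k}-2v_{i,k}r_{i,k}+\eta_ir_{i,k}^2\big).
\end{equation}

\emph{Step 2: decrease on the algebraic plant.}
Here $y_{k+1}-y_k=\Hd v_k+z_k$ with $z_k=Ev_k$. Fix $i$ and $k$, and drop them from $a,v,r,z$. Suppose that $S_i\ne0$. Then $r=\bar\kappa v+|S_i|b$, where
\[
\bar\kappa=a+|S_i|(|H_{ii}|-\eps)\ge\kappa_i>0,\qquad b=\eps v+\operatorname{sgn}(S_i)z .
\]
The Cauchy--Schwarz inequality gives $r^2\le(\bar\kappa+|S_i|\eps)(\bar\kappa v^2+|S_i|b^2/\eps)$. The first factor equals $a+S_iH_{ii}$, which is at most $1/\eta_i$ by \eqref{eq:step}. Therefore
\[
-2vr+\eta_ir^2\le-\bar\kappa v^2+|S_i|(b^2/\eps-2vb)=-\bar\kappa v^2+|S_i|(z^2/\eps-\eps v^2).
\]
If $S_i=0$, then $r=av$ and $\kappa_i=m_i$, so $-2vr+\eta_ir^2\le-\kappa_iv^2$. In both cases,
\[
p_i(-2vr+\eta_ir^2)\le-p_i\kappa_iv^2/2+z^2/\eps-\eps v^2 .
\]
We insert this in \eqref{eq:dV} and use $\norm{z_k}\le\eps\norm{v_k}$ to get
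\[
V_{k+1}-V_k\le-\sum_ip_i\eta_i^2\big(m_iR_{i,k}+\kappa_iF_{i,k}^2/2\big)\le-(1-\rho)V_k .
\]
Since $\eta_i\kappa_i\le1$, we have $\rho\ge1/2$. By \eqref{eq:sandwich}, $F_k$ and $v_k$ decay geometrically. Hence $u_k$ converges, and its limit $u_\infty$ is stationary.

\emph{Step 3: uniqueness and distance.}
Let $\bar F_i(u)=\phi_i(u_i)+\psi_i(S_i(Hu+d)_i)$ and $\delta=u-u_\infty$. For some $a_i\ge m_i$ and $b_i\in[0,1]$,
\[
\bar F_i(u)=(a_i+b_iS_iH_{ii})\delta_i+b_iS_i(E\delta)_i .
\]
Hence $|\delta_i|\le|\bar F_i(u)|/m_i+\bar\omega|(E\delta)_i|$, where $\bar\omega=\max_i|S_i|/(m_i+S_iH_{ii})$. Positive margins give $\bar\omega\eps<1$, so
\begin{equation}\label{eq:error}
\norm{u-u_\infty}\le\frac{\norm{\bar F(u)}}{(1-\bar\omega\eps)\min_im_i}.
\end{equation}
This proves uniqueness. The stated estimate follows from \eqref{eq:error}, \eqref{eq:sandwich}, $V_k\le\rho^kV_0$, and the Lipschitz continuity of $\bar F$.

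\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
Fix an agent $i$. Let $(u,y)$ be its input and output at the stationary point, and let $s=H_{ii}$. Define
\[
T_i(\delta,z)=f_i(u+\delta)+g_i(y+s\delta+z)-\frac\alpha2\Big(\delta^2-\frac{z^2}{\eps^2}\Big).
\]
We claim that
\begin{equation}\label{eq:local}
f_i(u)+g_i(y)\le(1+\Gamma_i)\,T_i(\delta,z)\qquad\text{for all }\delta,z\in\R.
\end{equation}
By the strong convexity of $f_i$ and $g_i$, together with \eqref{eq:alpha}, $T_i$ is convex. We locate its minimum.

Let $\hat u$ and $\hat y$ be the minimizers that define $\hat f_i(u)$ and $\hat g_i(y)$, and put $p=g_i'(\hat y)$. Stationarity and \eqref{eq:prox} give
\[
f_i'(\hat u)=-\tau_isp,\qquad \hat u-u=\frac{\Gamma_i\tau_isp}{L_u},\qquad \hat y-y=-\frac{\Gamma_ip}{L_y}.
\]
Set $\hat\delta=\hat u-u$ and $\hat z=\hat y-y-s\hat\delta$. By \eqref{eq:id},
\[
\alpha\hat\delta=(1-\tau_i)sp,\qquad \alpha\hat z=-\eps^2p .
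\]
At $(\hat\delta,\hat z)$ we therefore have
\[
\partial_\delta T_i=-\tau_isp+sp-\alpha\hat\delta=0,\qquad \partial_zT_i=p+\alpha\hat z/\eps^2=0 .
\]
So $(\hat\delta,\hat z)$ minimizes $T_i$. To evaluate the minimum, let
\[
J=f_i(\hat u)+g_i(\hat y),\qquad Q=\frac{f_i'(\hat u)^2}{2L_u}+\frac{g_i'(\hat y)^2}{2L_y}.
\]
Then
\[
\alpha\Big(\hat\delta^2-\frac{\hat z^2}{\eps^2}\Big)=(1-\tau_i)sp\,\hat\delta+p\hat z=-\tau_isp(\hat u-u)+p(\hat y-y)=-2\Gamma_iQ,
\]
so $\min T_i=J+\Gamma_iQ$. By \eqref{eq:self}, $Q\le J$. The upper bound in \eqref{eq:smooth}, applied at $\hat u$ and $\hat y$, now gives
\[
f_i(u)+g_i(y)\le J+(2\Gamma_i+\Gamma_i^2)Q\le(1+\Gamma_i)(J+\Gamma_iQ).
\]
This proves \eqref{eq:local}.

Now take the vectors $\delta=u^*-u_\infty$ and $z=E\delta$. Since $\Gamma_i\le\Gamma$ and the costs are nonnegative, summing \eqref{eq:local} yields
\[
\frac{\obj(u_\infty)}{1+\Gamma}\le\sum_iT_i(\delta_i,z_i)=\obj(u^*)-\frac\alpha2\Big(\norm\delta^2-\frac{\norm{E\delta}^2}{\eps^2}\Big)\le\obj(u^*).
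\]
The distance bound follows from $\frac m2\norm{u_\infty-u^*}^2\le\obj(u_\infty)-\obj(u^*)$.

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
We use four agents. Any further agents are uncoupled, with $H_{ii}=h$, $d_i=0$, and quadratic costs centered at zero. They contribute nothing to the optimal value and a nonnegative amount otherwise.

Let $r_1$ and $r_2$ be the numbers $r$ of Lemma \ref{lem:Theta} for $(m_u,m_y,h)$ and $(L_u,L_y,h)$, respectively. Thus
\begin{equation}\label{eq:tight}
m_u+m_y(h-r_1)^2=\alpha\Big(1-\frac{r_1^2}{\eps^2}\Big),\qquad
L_u+L_y(h-r_2)^2=\beta\Big(1-\frac{r_2^2}{\eps^2}\Big).
\end{equation}
Define
\[
t=\eps\sqrt{\Big(1-\frac{r_1^2}{\eps^2}\Big)\Big(1-\frac{r_2^2}{\eps^2}\Big)},\qquad
H=\begin{bmatrix}h&-r_1&0&0\\-r_1&h&0&0\\t&0&h&-r_2\\0&t&-r_2&h\end{bmatrix},\qquad
\bar d=\frac1{\sqrt2}\begin{bmatrix}0\\0\\1\\1\end{bmatrix}.
\]
Agents $1,2$ have costs $m_uu^2/2$ and $m_yy^2/2$. Agents $3,4$ have costs $L_uu^2/2$ and $L_yy^2/2$.

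In the orthonormal coordinates $(u_1\pm u_2)/\sqrt2$ and $(u_3\pm u_4)/\sqrt2$, the coupling $E$ splits into the two blocks $\left[\begin{smallmatrix}\mp r_1&0\\t&\mp r_2\end{smallmatrix}\right]$. The squared singular values of each block have product $r_1^2r_2^2$ and sum
\[
r_1^2+r_2^2+t^2=\eps^2+r_1^2r_2^2/\eps^2 .
\]
The singular values are therefore $\eps$ and $|r_1r_2|/\eps<\eps$. Hence $H\in\cls$.

Put $a=(u_1+u_2)/\sqrt2$ and $b=(u_3+u_4)/\sqrt2$, and let
\[
q_1=m_u+m_y(h-r_1)^2,\qquad q_2=\frac{L_uL_y}{L_u+L_y(h-r_2)^2}.
\]
By \eqref{eq:tight}, $q_1\le\alpha$ and $q_2t^2/q_1=\Gamma$. For $d=\pm\bar d$, we drop the difference coordinates and then minimize over $b$ to obtain
\begin{equation}\label{eq:reduced}
2\obj(u)\ge q_1a^2+L_ub^2+L_y\big((h-r_2)b+ta\pm1\big)^2\ge q_1a^2+q_2(ta\pm1)^2 .
\end{equation}
For each $a$, some $u$ attains equality throughout. Minimizing over $a$ gives
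\[
2\obj(u^*)=\frac{q_2}{1+\Gamma},\qquad a^*=\mp\frac{q_2t}{q_1(1+\Gamma)},\qquad (a^*)^2=\frac{2\Gamma\,\obj(u^*)}{q_1(1+\Gamma)}.
\]

Fix a communication-free controller and a value of its seed. The outputs $y_1,y_2$ depend only on $u_1,u_2$. By induction on $k$, agents $1$ and $2$ apply the same inputs under both disturbances. So $a_k$ does not depend on the sign. Averaging \eqref{eq:reduced} over the sign gives a value of at least $q_2=2(1+\Gamma)\obj(u^*)$. Likewise, the average of $\norm{u_k-u^*}^2\ge(a_k-a^*)^2$ is at least $(a^*)^2$. Taking the expectation over the seed proves \eqref{eq:lower}.

For at least one fixed sign, the expected cost is then at least $(1+\Gamma)\obj(u^*)$ for infinitely many $k$. Hence no ratio below $1+\Gamma$ can be guaranteed. By Theorems \ref{thm:stab} and \ref{thm:upper}, the smoothed controller guarantees $1+\Gamma$.

\section{Proof of Theorem \ref{thm:plain}}\label{app:plain}
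If $\kappa>0$, the margins of the plain controller satisfy $\kappa_i\ge\kappa>0$. Theorem \ref{thm:stab} then gives convergence.

\emph{Part 1, the bound $\Gamma'$.}
Let $\theta=1/(1+\Gamma')$. Fix an agent, drop its index, and write $s=H_{ii}$. Its stationary input and output satisfy $f'(u)=-sp$, where $p=g'(y)$. We show that, for all $\delta,z\in\R$,
\[
Z:=f(u+\delta)+g(y+s\delta+z)-\theta\big(f(u)+g(y)\big)-\frac\kappa2\Big(\delta^2-\frac{z^2}{\eps^2}\Big)\ge0 .
\]
Summing over the agents as in Appendix \ref{app:upper} then gives $\theta\obj(u_\infty)\le\obj(u^*)$.

Reflecting the $y$-axis and then the $u$-axis if needed, we may assume $p\ge0$ and $s\ge0$. By the definition of $\kappa$,
\begin{equation}\label{eq:kap}
m_u-\kappa\ge0,\qquad m_u-\kappa\ge L_ys(\eps-s).
\end{equation}
The minimizer of $f$ lies in $u+[0,sp/m_u]$. Let $t$ be the point of $[0,sp/m_u]$ closest to $\delta$. Strong convexity gives $f(u+\delta)\ge\frac{m_u}2(\delta-t)^2$ and $f(u+\delta)\ge f(u)-sp\delta+\frac{m_u}2\delta^2$. With weights $1-\theta$ and $\theta$, these yield
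\begin{equation}\label{eq:F}
f(u+\delta)-\theta f(u)\ge\frac{m_u}2\delta^2-\theta sp\delta-(1-\theta)m_ut\delta+(1-\theta)\frac{m_u}2t^2 .
\end{equation}

Let $\Delta=s\delta+z$ and $\tilde p=g'(y+\Delta)$. By \eqref{eq:smooth} and \eqref{eq:self},
\[
g(y+\Delta)-g(y)\ge p\Delta+\frac{(\tilde p-p)^2}{2L_y},\qquad g(y+\Delta)\ge\frac{\tilde p^2}{2L_y},\qquad g(y)\ge\frac{p^2}{2L_y}.
\]
For $\lambda\in[\theta,1]$, add these with weights $\lambda$, $1-\lambda$, and $\lambda-\theta$. Use $\lambda(\tilde p-p)^2+(1-\lambda)\tilde p^2\ge\lambda(1-\lambda)p^2$. With $r=\lambda p$ and $\sigma=r-\theta p$, the result is
\begin{equation}\label{eq:G}
g(y+\Delta)-\theta g(y)\ge r\Delta+\frac{(2\lambda-\lambda^2-\theta)p^2}{2L_y}=r\Delta+\frac{\Gamma'r^2-\sigma^2/\theta}{2L_y}.
\end{equation}
Any $\sigma\in[0,(1-\theta)p]$ is allowed. We choose
\[
\sigma=(1-\theta)\,t\,\min\{m_u/s,\ \kappa/\eps\},
\]
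with $\sigma=t=0$ if $s=0$. This is allowed because $t\le sp/m_u$. It also gives $\sigma^2/(\theta L_y)\le(1-\theta)m_ut^2$. We add \eqref{eq:F} and \eqref{eq:G} and use $rz+\kappa z^2/(2\eps^2)\ge-\eps^2r^2/(2\kappa)$ to obtain
\[
Z\ge\frac{m_u-\kappa}2\Big(\delta^2+\frac{\eps^2r^2}{\kappa^2}\Big)-b\delta,\qquad b=(1-\theta)m_ut-\sigma s\ge0 .
\]
It suffices to check $b\le(m_u-\kappa)\eps r/\kappa$. This is clear if $b=0$. Otherwise $s>0$, $\sigma=(1-\theta)\kappa t/\eps$, and $r\ge\theta m_ut/s+\sigma$. By \eqref{eq:kap} and the identity $\theta m_uL_y\eps/\kappa=(1-\theta)\kappa/\eps$,
\[
\frac{(m_u-\kappa)\eps r}{\kappa}\ge\frac{\theta m_uL_y\eps}{\kappa}(\eps-s)t+(1-\theta)(m_u-\kappa)t=(1-\theta)\Big(m_u-\frac{\kappa s}{\eps}\Big)t=b .
\]

\emph{Part 1, the bound $\Gamma''$.}
For $\xi\in\R$, let $c_i(\xi)=\min_u\{f_i(u)+g_i(H_{ii}u+\xi)\}$, with minimizer $\mathcal B_i(\xi)$. Subtracting the first-order conditions at two values of $\xi$ shows that the slopes of $\mathcal B_i$ have the form $-bH_{ii}/(a+bH_{ii}^2)$, with $a\ge m_u$ and $0<b\le L_y$. So $\mathcal B_i$ is $\omega$-Lipschitz.

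Let $q=L_uL_y/(L_u+L_yh^2)$ and $p=g_i'(H_{ii}\mathcal B_i(\xi)+\xi)$. By \eqref{eq:smooth} and the first-order condition,
\[
c_i(\xi+z)\le c_i(\xi)+pz+\tfrac12\min_\delta\{L_u\delta^2+L_y(H_{ii}\delta+z)^2\}\le c_i(\xi)+pz+\tfrac q2z^2 .
\]
Since $c_i\ge0$, this forces $p^2\le2qc_i(\xi)$. Hence
\begin{equation}\label{eq:root}
\sqrt{2c_i(\xi+z)}\le\sqrt{2c_i(\xi)}+\sqrt q\,|z| .
\end{equation}
Put $\xi^*=Eu^*+d$, and define $X,Y\ge0$ by
\[
X^2=2\sum_ic_i(\xi_i^*),\qquad Y^2=(m_u+m_yh^2)\norm{u^*-\mathcal B(\xi^*)}^2 .
\]
Strong convexity of the local problems gives $X^2+Y^2\le2\obj(u^*)$. Stationarity means $u_\infty=\mathcal B(Eu_\infty+d)$. Thus $\obj(u_\infty)=\sum_ic_i((Eu_\infty+d)_i)$, and
\[
(1-\omega\eps)\norm{u^*-u_\infty}\le\norm{u^*-\mathcal B(\xi^*)}.
\]
By \eqref{eq:root}, the triangle inequality, and the Cauchy--Schwarz inequality,
\[
\sqrt{2\obj(u_\infty)}\le X+\sqrt q\,\eps\norm{u^*-u_\infty}\le X+\sqrt{\Gamma''}\,Y\le\sqrt{2(1+\Gamma'')\obj(u^*)} .
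\]

\emph{Part 2.}
Let $s=\max\{h,\eps/2\}$, so that $\kappa=m_u-L_ys(\eps-s)$. Take
\[
H=\begin{bmatrix}s&-\eps\\-\eps&s\end{bmatrix},\qquad d=\begin{bmatrix}1\\1\end{bmatrix},\qquad f_i(u)=\frac{m_u}2u^2,\qquad g_i(y)=\frac{L_y}2y^2 .
\]
If $N>2$, add uncoupled agents as in Appendix \ref{app:lower}. The stationary point has $u_i=-L_ys/\kappa$ and $y_i=m_u/\kappa$ for $i=1,2$. The optimizer is unique and hence has $u_1=u_2$. Therefore
\[
\obj(u_\infty)=\frac{m_uL_y(m_u+L_ys^2)}{\kappa^2},\qquad \obj(u^*)=\frac{m_uL_y}{m_u+L_y(\eps-s)^2}.
\]
The ratio is $1+\Gamma'$, because $(m_u+L_ys^2)(m_u+L_y(\eps-s)^2)=\kappa^2+m_uL_y\eps^2$.

\emph{Part 3.}
If $\kappa\le0$, then $\eps>h$, and the same $s$ satisfies $\eps':=s+m_u/(L_ys)\le\eps$. Use the instance of Part 2 with off-diagonal entries $-\eps'$. The update directions of agents $1$ and $2$ sum to $2L_ys>0$ at every $u$. Hence $u_{1,k}/\eta_1+u_{2,k}/\eta_2$ decreases by $2L_ys$ at each step.

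\section{Proof of Theorem \ref{thm:lti}}\label{app:lti}
We keep the notation of Appendix \ref{app:stab}. Let $P=\operatorname{diag}(p_i)$, $S=\operatorname{diag}(S_i)$, $\bar p=\max_ip_i$, and $\bar\eta=\max_i\eta_i$. Define
\[
\lambda=\min_ip_i(m_i+S_iH_{ii})-\eps,\qquad \ell=L_u+\norm{SH},\qquad \gamma=\sum_{j\ge0}\norm{SCA^jH_x}.
\]
Positive margins give $\lambda>0$, and the stability of $A$ gives $\gamma<\infty$. Set
\begin{equation}\label{eq:etastar}
\eta^*=\frac{2\lambda}{\bar p\,(\ell+3\gamma)^2}.
\end{equation}
Let $\chi_k=(e_k,u_k-u_\infty)$ and $\zeta_k=SCe_k$. Below, $c$ denotes constants that depend on neither $\chi_0$ nor the horizon $T$.

The plant satisfies $e_{k+1}=Ae_k-H_xv_k$ and $Sy_k=S(Hu_k+d)+\zeta_k$. So the vector $r_k$ in \eqref{eq:dV} is
\[
r_k=\big(\operatorname{diag}(a_{i,k})+SH\big)v_k+\zeta_{k+1}-\zeta_k .
\]
Since $\norm{PS}\le1$ and $\norm E\le\eps$, we have $v_k^\top P(\operatorname{diag}(a_{i,k})+SH)v_k\ge\lambda\norm{v_k}^2$. Let $n_k=\ell\norm{v_k}+\norm{\zeta_{k+1}-\zeta_k}$. The slope bounds give $\norm{r_k}\le n_k$ and $\norm{v_{k+1}-v_k}\le\bar\eta n_k$. Put
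\[
\mathsf v^2=\sum_{k<T}\norm{v_k}^2,\qquad \mathsf n^2=\sum_{k<T}n_k^2,\qquad \mathsf z^2=\sum_{k\le T}\norm{\zeta_k}^2 .
\]
Summing \eqref{eq:dV} gives
\[
2\lambda\mathsf v^2\le V_0-V_T-2\sum_{k<T}v_k^\top P(\zeta_{k+1}-\zeta_k)+\bar p\bar\eta\,\mathsf n^2 .
\]
By summation by parts,
\[
-\sum_{k<T}v_k^\top P(\zeta_{k+1}-\zeta_k)=v_0^\top P\zeta_0-v_T^\top P\zeta_T+\sum_{k<T}(v_{k+1}-v_k)^\top P\zeta_{k+1}.
\]
The last sum is at most $\bar p\bar\eta\,\mathsf n\mathsf z$. By \eqref{eq:sandwich},
\[
-2v_T^\top P\zeta_T=2\sum_ip_i\eta_iF_{i,T}\zeta_{i,T}\le V_T+\bar p\bar\eta\,\mathsf z^2 .
\]
Also, $V_0+2v_0^\top P\zeta_0\le c\norm{\chi_0}^2$, because $F_0$ is Lipschitz in $\chi_0$ and vanishes at $\chi_0=0$. Altogether,
\[
2\lambda\mathsf v^2\le c\norm{\chi_0}^2+\bar p\bar\eta\,(\mathsf n+\mathsf z)^2 .
\]
We have $\mathsf n\le\ell\mathsf v+2\mathsf z$, and Young's convolution inequality gives $\mathsf z\le\gamma\mathsf v+c\norm{e_0}$. Hence
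\[
\Big(\sqrt{2\lambda}-\sqrt{\bar p\bar\eta}\,(\ell+3\gamma)\Big)\mathsf v\le c\norm{\chi_0}.
\]
The bracket is positive for $\bar\eta<\eta^*$, so $\sum_{k\ge0}\norm{v_k}^2\le c\norm{\chi_0}^2$.

The same kind of bound holds for $F_k$, since $v_{i,k}=-\eta_iF_{i,k}$, and for $e_k$, since $A$ is stable. It holds for $u_k-u_\infty$ by \eqref{eq:error} and $\norm{\bar F(u_k)}\le\norm{F_k}+\norm{\zeta_k}$. Thus there is $M>1$ with $\sum_{k\ge0}\norm{\chi_k}^2\le M\norm{\chi_0}^2$ for every $\chi_0$.

The closed loop is time-invariant, so the tails $\Sigma_k=\sum_{j\ge k}\norm{\chi_j}^2$ satisfy $\Sigma_k\le M\norm{\chi_k}^2=M(\Sigma_k-\Sigma_{k+1})$. Therefore
\[
\norm{\chi_k}^2\le\Sigma_k\le M(1-1/M)^k\norm{\chi_0}^2,
\]
which is the claim with $c=M$ and $\varrho=1-1/M$.

\end{document}
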